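# A Marginal Value Theorem for Replenishing Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural rewards are depleted by use and recover with rest. The λ representation (λR) of Moskovitz et al. evaluates policies under depletion, but it leaves open how to treat recovery and how to act well. We study a forager on an arbitrary connected graph with $n$ states, each with its own reward, depletion rate and recovery rate. We show that a linear program over the cuts of the graph determines the best long-run reward rate of any history-dependent policy to within a factor $O(\log\log n)$. A policy attaining this guarantee can be computed in randomized polynomial time. It repeats one fixed route and leaves each state when the reward there falls below one global threshold, as in Charnov's marginal value theorem. The main ingredient is a structural result: a single random route nearly attains a minimum-cut bound at every state and every time scale. The same result gives an $O(\log\log n)$-approximation for recharging bandits on a graph.

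## 1 Introduction

A flower drained at dawn may refill by noon, while a stripped fruit tree needs weeks. An animal that feeds on both must decide how long to stay, where to go next and when to come back. The marginal value theorem (MVT) [2] answers the first question when fresh patches are always available. With renewing patches, animals often follow repeated routes called *traplines* [4]. Optimal routes have been described for identical patches with equal travel times [5].

Moskovitz et al. [1] brought depletion into reinforcement learning through the λR. They showed experimentally that it produces MVT-like behavior while also choosing where to go, and they left replenishment to future work. In this paper we ask whether a rule like the MVT is *provably* close to optimal in an arbitrary spatial environment with replenishing rewards (Section 3).

We find that it is. We introduce the *freshness capacity*, a minimum cut that limits how often a state can be found recovered, and prove that one route nearly attains all of these capacities together (Section 4). We then show that the λR evaluates stationary policies under replenishment exactly, and that our route combined with a leaving threshold is within $O(\log\log n)$ of optimal (Section 5). To our knowledge, no sublogarithmic polynomial-time guarantee was known on general graphs, even when a visit empties a state completely. Section 6 discusses the implications for foraging.

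## 2 Preliminaries

**Navigation.** The environment is a connected undirected graph $(\mathcal S,E)$ with $n=|\mathcal S|\ge16$ and shortest-path distance $\mathrm{dist}$. At each step the agent stays where it is or moves to a neighbor. For a vector $z$ and a set $T$, we write $z(T)$ for the sum of $z$ over $T$. Given edge weights $x\ge0$, we write $x(T,T')$ for the total weight between disjoint sets $T$ and $T'$, and $d(T)=x(T,\mathcal S\setminus T)$.

**The λ Representation.** Let $n_0(v,k)$ count the visits to $v$ at times $0,\dots,k-1$. The λR of a policy $\pi$ with discount $\gamma$ is [1]
$$\Phi^\pi_{\lambda,\gamma}(s,v)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^k\lambda^{n_0(v,k)}\mathbb 1(s_k=v)\,\Big|\,s_0=s\Big].$$
For $\lambda=1$ it is the successor representation [3].

## 3 Replenishing Rewards

**Problem Statement.** Each state $v$ has a full reward $\bar r(v)\ge0$ and rates $\lambda_v,\rho_v\in[0,1]$, all rational. Its *stock* starts at $b_0(v)=1$ and evolves as
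$$b_{t+1}(v)=1-\rho_v\big(1-\lambda_v^{\mathbb 1(s_t=v)}b_t(v)\big).\tag{3.1}$$
The reward at time $t$ is $\bar r(s_t)b_t(s_t)$. Thus a visit multiplies the stock by $\lambda_v$, and the stock recovers on the time scale $\tau_v=1/(1-\rho_v)$. This law differs from the candidate replenishment schemes listed in [1], but for $\rho_v=1$ it is exactly their model of diminishing rewards.

The *gain* of a trajectory is the lim inf of its average reward. Our benchmark $g^*$ is the supremum over all trajectories of the lim sup of the average reward. It bounds every randomized, history-dependent policy.

**Replenishment is Challenging.** Exact optimization is NP-hard on directed graphs already for $\lambda=0$, and optimal behavior requires memory [6]. For approximation, the difficulty is that time scales cannot be handled one at a time.

Consider a star whose $j$th leaf has $\lambda=0$ and $\bar r=\tau=4^j$. No leaf supplies more than one unit of reward per step. Yet visiting leaf $j$ every $4^j$ steps earns a constant rate from every leaf. In a general graph, one journey can likewise serve many scales, and there need be no home state to which the agent often returns.

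## 4 The Freshness Capacity

**A Cut Bound for Recovery.** A *route* $R$ is a closed walk of length $|R|$. The *gaps* of a state are the times between its cyclically consecutive visits, so a step spent staying at $v$ is a gap of length one. For $\tau\ge1$, let
$$f_R(v,\tau)=\sum_{\text{gaps }\Delta\text{ of }v}\min\{1,\Delta/\tau\}.$$
This counts the visits to $v$, weighted by how far a resource with recovery time $\tau$ has recovered.

**Definition 4.1 (Freshness capacity).** For edge weights $x\ge0$ and state weights $\mu\ge0$,
$$y(v,\tau)=\min_{T\ni v}\big\{d(T)+\mu(T)/\tau\big\}.$$

If $x$ and $\mu$ are the edge and state frequencies of $R$, then $f_R(v,\tau)\le|R|\,y(v,\tau)$, because each gap either crosses the boundary of $T$ or is spent inside $T$. Our main structural result is a converse for *arbitrary* weights.

**Theorem 4.1 (Universal route).** *There is an absolute constant $c>0$ with the following property. Given rational $x,\mu\ge0$ with $x(E)\le1$ and $\mu(\mathcal S)\le1$, one can sample in expected polynomial time a route $R$ through all states such that $\mathbb E|R|=O(n\log\log n)$ and*
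$$\Pr\big[f_R(v,\tau)\ge c\,n\,y(v,\tau)\big]\ge c\qquad\text{for every }v\in\mathcal S\text{ and }\tau\ge1.$$

The construction divides the graph into nested regions bounded by small cuts. From a hub in each region, the agent makes trips to the hubs of its subregions, and there carries out part of their own routes. There are $O(\log n)$ levels, and paying for travel separately at each would lose a logarithmic factor. We choose the cuts and a random subfamily of regions so that the expected cost over *all* levels is constant. The factor $\log\log n$ comes only from oversampling trips so that few are missed. Proofs are in Appendices A and B.

## 5 Policy Evaluation and Control under Replenishment

### 5.1 Policy Evaluation

Evaluation needs no new representation, because the recovery rate acts as a discount factor.

**Proposition 5.1 (Evaluation).** *Let every $\rho_v<1$, and let a stationary policy $\pi$ start from a stationary distribution $\mu^\pi$ of its chain. Its expected reward per step converges to*
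$$\sum_v\bar r(v)(1-\rho_v)\sum_s\mu^\pi(s)\,\Phi^\pi_{\lambda_v,\rho_v}(s,v).$$

### 5.2 Control

Let $\hat g$ be the value of the following linear program in $x,\mu,h\ge0$, where $h(v)$ stands for the stock-weighted frequency of visits to $v$:
$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_v\bar r(v)h(v)\\ \text{subject to}\quad&x(E)\le1,\quad\mu(\mathcal S)\le1,\quad h(\mathcal S)\le1,\\&(1-\lambda_v)h(v)\le d(T)+(1-\rho_v)\mu(T)\quad\text{for all }v\in T\subseteq\mathcal S.\end{aligned}\tag{5.1}$$
Violated constraints can be found by minimum cuts, so the program is solvable in polynomial time.

**Definition 5.1 (Marginal value policy).** Given a route $R$ through all states and a threshold $\eta>0$, the agent follows $R$ cyclically with one exception. If it is at $v$ at time $t$ and $\bar r(v)b_{t+1}(v)\ge\eta$, it *lingers* at $v$ for a step without advancing along $R$.

**Theorem 5.1 (Spatial marginal value theorem).** *There is an absolute constant $C_0$ such that every environment satisfies*
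$$\frac{\hat g}{2C_0\log\log n}\le g^*\le\hat g.$$
*Moreover, in time polynomial in the input size and $\log(1/\epsilon)$, one can find with probability at least $1-\epsilon$ a route whose marginal value policy has gain at least*
$$\tfrac12\min\Big\{\eta,\ \frac{\hat g}{C_0\log\log n}\Big\}\qquad\text{for every }0<\eta\le\hat g/4.$$

The approximation factor does not depend on the rewards, the depletion rates or the recovery times.

### 5.3 Other Rewards and Dynamics

**Corollary 5.1 (Recharging bandits on a graph).** *Suppose that a visit to $v$ after a gap $\Delta$ pays $H_v(\Delta)$, where $H_v$ is concave and nondecreasing with $H_v(0)=0$. Let $H_v$ be given by a table, beyond which it is constant. Then an $O(\log\log n)$-approximately optimal route can be found in randomized polynomial time.*

**Corollary 5.2 (Noisy transitions).** *Consider rewards (3.1) in a communicating MDP with a deterministic stay action. Suppose that whenever a transition between two states is possible, each can be reached from the other in at most $L$ expected steps. Then a policy with almost sure gain $\Omega\big(g^*/(L\log\log n)\big)$ can be found in randomized polynomial time.*

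## 6 Understanding Natural Behavior

Theorem 5.1 separates the forager's decisions. The choice of *when to leave* needs only the reward at the current patch and one threshold. That threshold may be taken to be $g^*/4$, a fixed fraction of the optimal average rate that appears in Charnov's rule.

The choice of *where to go* can be made in advance as a trapline. The forager does not need to track the stocks of distant patches. All differences between recovery rates are absorbed into the route, which nests local circuits inside longer ones and may visit some patches many times per lap.

## 7 Conclusion

**Limitations.** We do not determine whether the factor $O(\log\log n)$ is necessary, and our constants are large. The results concern long-run average reward in a known environment. They also require that movement be reversible, at least in the sense of Corollary 5.2.

In this work, we gave a near-optimal solution to foraging with depletion and recovery on arbitrary undirected graphs. The λR evaluates stationary policies, a cut program estimates the optimal rate, and a trapline with a leaving threshold nearly attains it.

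---

# Appendix

## A Derivation of the Evaluation Formula

Fix $v$, drop the subscripts on $\lambda$ and $\rho$, and let $N[a,t)$ count the visits to $v$ at times $a,\dots,t-1$. Unrolling (3.1) gives
$$b_t(v)=\rho^t\lambda^{N[0,t)}+(1-\rho)\sum_{k=0}^{t-1}\rho^k\lambda^{N[t-k,t)}.$$
By stationarity,
$$\mathbb E\big[\lambda^{N[t-k,t)}\mathbb 1(s_t=v)\big]=\mathbb E\big[\lambda^{N[0,k)}\mathbb 1(s_k=v)\big].$$
Multiply the first identity by $\bar r(v)\mathbb 1(s_t=v)$, take expectations, sum over $v$ and let $t\to\infty$. This proves Proposition 5.1. ∎

## B Theoretical Analysis

Sections B.1–B.5 prove Theorem 4.1. Beyond max-flow min-cut and standard facts about Poisson processes, we use one published result.

**Arborescence packing [7, 8].** *Let a digraph have nonnegative rational arc capacities and a root. Suppose that at every other vertex the entering capacity is at least the leaving capacity. For any rational $W\ge0$, one can compute in polynomial time rooted arborescences, not necessarily spanning, with nonnegative weights summing to $W$. They use each arc with total weight at most its capacity. They contain each vertex $v$ with total weight at least the smaller of $W$ and the maximum flow from the root to $v$.*

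We first add $1/n$ to $x$ on each edge of a spanning tree, and add $1/n$ to each $\mu(v)$. This only increases $y$. From now on,
$$x(E)\le2,\qquad\mu(\mathcal S)\le2,\qquad\mu(v)\ge1/n,\qquad d(T)\ge1/n\quad\text{for }\emptyset\ne T\ne\mathcal S.$$

### B.1 Nested Cuts

We will choose positive state weights $\sigma_0\ge\sigma_1\ge\cdots$, starting from $\sigma_0(v)=d(\{v\})$. Put
$$F_j(T)=d(T)+\sigma_j(T).$$
By submodularity, there is a unique smallest minimizer $S_j(v)$ of $F_j$ among the sets containing $v$. Every $T\ni v$ has $F_0(T)\ge2d(\{v\})$, so $S_0(v)=\{v\}$. The next lemma uses classical uncrossing arguments [9, 10].

**Lemma B.1 (Blocks).** *The maximal sets among the $S_j(v)$ form a partition $\mathcal P_j$, which coarsens $\mathcal P_{j-1}$. Each $Y\in\mathcal P_j$ has a hub $u(Y)$ with $Y=S_j(u(Y))$, and $u(Y)$ is also the hub of every earlier block containing it. For $T\subseteq Y\setminus\{u(Y)\}$,*
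$$x(T,Y\setminus T)\ge x(T,\mathcal S\setminus Y)+\sigma_j(T),\qquad\text{and hence}\qquad2x(T,Y\setminus T)\ge F_j(T).\tag{B.1}$$

*Proof.* Let $A=S_j(v)$ and $A'=S_j(w)$. If $w\in A$, then $F_j(A\cup A')\ge F_j(A)$. Submodularity gives $F_j(A\cap A')\le F_j(A')$, so $A'\subseteq A$. If $w\notin A$ and $v\notin A'$, then
$$F_j(A\setminus A')+F_j(A'\setminus A)\le F_j(A)+F_j(A').$$
Both differences are therefore minimizers, and minimality forces $A\cap A'=\emptyset$. So the maximal sets form a partition.

Next let $A=S_{j-1}(v)$ and $A'=S_j(v)$. Since $\sigma_j\le\sigma_{j-1}$,
$$F_{j-1}(A\cap A')+F_j(A\cup A')\le F_{j-1}(A)+F_j(A').$$
This gives $A\subseteq A'$, so the partitions are nested.

If $Y=S_j(v)$ is maximal, let $u$ be the hub of the block of $\mathcal P_{j-1}$ containing $v$. Then $v\in S_{j-1}(u)\subseteq S_j(u)$, so $Y=S_j(u)$, and we set $u(Y)=u$. Finally, (B.1) is a rearrangement of $F_j(Y\setminus T)\ge F_j(Y)$. ∎

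We call the members of $\mathcal P_j$ *blocks of index $j$*. Equal sets with different indices count as different blocks. We write $j(X)$ for the index of $X$ and $F(X)=F_{j(X)}(X)$.

For an edge $e$ leaving a block $X$ from its endpoint $w\in X$, put $a_X(e)=\frac12+\mathrm{dist}(w,u(X))$. If $e$ joins disjoint blocks $X$ and $X'$, then
$$\mathrm{dist}(u(X),u(X'))\le a_X(e)+a_{X'}(e).\tag{B.2}$$
Summing over the edges leaving $X$, define
$$B(X)=\sum_e x_e\,a_X(e),\qquad Q(X)=\sum_e x_e\,a_X(e)^2.$$
Thus $B(X)$ is the cost of routing the boundary traffic of $X$ through its hub.

We can now specify the weights. Let $\ell_j=2^{j-1}$. Obtain $\sigma_j$ by scaling $\sigma_{j-1}$ on each $X\in\mathcal P_{j-1}$ so that
$$\sigma_j(X)=\max\{\sigma_{j-1}(X)/4,\ B(X)/\ell_j\}.\tag{B.3}$$
For $Y\in\mathcal P_j$ with $j\ge1$, let $X$ range over the blocks of $\mathcal P_{j-1}$ inside $Y$, and put $D_X=\mathrm{dist}(u(X),u(Y))$. Define
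$$M(Y)=\frac1{\ell_j}\sum_XB(X)D_X,\qquad q(Y)=\frac1{\ell_j}\sum_XQ(X)+2M(Y),\qquad p(Y)=\frac{\ell_j\,\sigma_j(Y)^2}{F(Y)}.$$

**Lemma B.2 (One step).** *We have $\sigma_{j-1}/4\le\sigma_j\le\sigma_{j-1}/2$. Every $Y\in\mathcal P_j$ with $j\ge1$ satisfies:*

1. *$B(Y)+M(Y)\le\sum_XB(X)\le\ell_j\sigma_j(Y)$.*
2. *$Q(Y)\le\ell_jq(Y)$.*
3. *If $\omega\ge0$ and $\omega(T)\le32\,d(T)$ for all $T\subseteq Y\setminus\{u(Y)\}$, then $\sum_X\omega(X)D_X^2\le64\,\ell_jq(Y)$.*

*Proof.* We use induction on $j$. Every $X\in\mathcal P_{j-1}$ has $B(X)\le\ell_{j-1}\sigma_{j-1}(X)$. This holds with equality at index $0$, and by item 1 afterwards. Together with (B.3), it gives the bounds on $\sigma_j$, so Lemma B.1 applies at index $j$.

Call an edge *inner* if it joins two of the blocks $X,X'$ inside $Y$, and *outer* if it leaves $Y$. For $t\ge0$, let $T_t$ be the union of the blocks $X$ with $D_X>t$. This set avoids $u(Y)$. For $m\in\{1,2\}$, integrating (B.1) gives
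$$I_m:=\sum_{\text{inner}}x_e\,|D_X^m-D_{X'}^m|=\int_0^\infty mt^{m-1}x(T_t,Y\setminus T_t)\,dt\ \ge\ \sum_X\big(x(X,\mathcal S\setminus Y)+\sigma_j(X)\big)D_X^m.$$

An outer edge leaving $X$ has $a_Y(e)\le a_X(e)+D_X$. Also $\sum_X\sigma_j(X)D_X\ge M(Y)$ by (B.3). Hence, using (B.2),
$$B(Y)+M(Y)\le\sum_{\text{outer}}x_ea_X(e)+I_1\le\sum_XB(X).$$
The other inequality in item 1 follows from (B.3).

For an inner edge, abbreviate $a=a_X(e)$, $a'=a_{X'}(e)$, $D=D_X$ and $D'=D_{X'}$, with $D\ge D'$. By (B.2), either $D\le a$ or $0\le D-a\le D'+a'$. In both cases $D^2-2aD\le(D'+a')^2$, so
$$D^2-D'^2\le(a^2+2aD)+(a'^2+2a'D').$$
Therefore
$$Q(Y)\le\sum_{\text{outer}}x_e\big(a_X(e)^2+2a_X(e)D_X\big)+I_2\le\sum_X\big(Q(X)+2B(X)D_X\big)=\ell_jq(Y).$$
This proves item 2 and also shows that $I_2\le\ell_jq(Y)$.

For item 3, (B.1) gives $\omega(T_t)\le64\,x(T_t,Y\setminus T_t)$. Integrating against $2t\,dt$ gives $\sum_X\omega(X)D_X^2\le64I_2$. ∎

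We stop at the first index $J$ with $\sigma_J(\mathcal S)<1/n$. Since $1\le\sigma_0(\mathcal S)\le4$ and every proper cut has weight at least $1/n$,
$$1\le J\le\log_2n+3,\qquad\sigma_J(\mathcal S)\ge\frac1{4n},\qquad\mathcal P_J=\{\mathcal S\}.$$

**Lemma B.3 (Summability).** *Summed over all blocks of positive index, $\sum_Yq(Y)\le10$ and $\sum_Yp(Y)\le18$.*

*Proof.* Let $\varepsilon(Y)=\ell_j\sigma_j(Y)-B(Y)\ge0$ for $Y\in\mathcal P_j$. Write $B_j$, $Q_j$, $q_j$ and $\varepsilon_j$ for the sums over $\mathcal P_j$, with $q_0:=Q_0/\ell_0$. Then $q_0=B_0=x(E)\le2$ and $\varepsilon_0=0$. The drops $B_{j-1}-B_j$ are nonnegative and sum to at most $2$.

Items 1 and 2 of Lemma B.2 give
$$q_j\le q_{j-1}/2+2(B_{j-1}-B_j),$$
so $\sum_{j\ge1}q_j\le10$. By (B.3), each $X\in\mathcal P_{j-1}$ has $\ell_j\sigma_j(X)\le B(X)+\varepsilon(X)/2$. Thus
$$\varepsilon_j\le\varepsilon_{j-1}/2+(B_{j-1}-B_j),$$
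so $\sum_j\varepsilon_j\le4$. Finally, $B(Y)^2\le d(Y)Q(Y)$ by Cauchy–Schwarz, and hence
$$p(Y)=\frac{(B(Y)+\varepsilon(Y))^2}{\ell_jF(Y)}\le\frac{B(Y)^2}{\ell_jF(Y)}+2\varepsilon(Y)\frac{\sigma_j(Y)}{F(Y)}\le q(Y)+2\varepsilon(Y).\qquad∎$$

### B.2 Random Regions

Draw $\xi$ uniformly from $[0,1)$, and call the numbers $2^{m+\xi}$ with $m\in\mathbb Z$ *cutoffs*. Every block of index $0$ is a *region*. A block $Y$ of index $j\ge1$ is a region if the interval $(F_j(Y),F_{j-1}(Y)]$ contains a cutoff. Since $\sigma_{j-1}\le4\sigma_j$,
$$\Pr[Y\text{ is a region}]\le\log_2\frac{F_{j-1}(Y)}{F_j(Y)}\le\frac{5\,\sigma_j(Y)}{F(Y)}.\tag{B.4}$$

The final block $\mathcal S$ is always a region, because $F_{J-1}(\mathcal S)\ge2F_J(\mathcal S)$. The regions therefore form a rooted tree of depth at most $J$, whose leaves are the singletons. Each non-leaf region has one *central* child, which shares its hub. Its other children are *peripheral*.

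Let $k(X)$ be the least integer power of two that is at least $F(X)$. Then $d(X)\le k(X)$. The root has the smallest value of $k$, and $1/(4n)\le k(\mathcal S)<2/n$.

**Lemma B.4 (Connectivity).** *Let $X$ be a child of $Y$. Then $k(Y)\ge k(X)/8$. Moreover, every set $T$ with $u(X)\in T$ and $u(Y)\notin T$ satisfies $x(T\cap Y,Y\setminus T)\ge k(X)/32$.*

*Proof.* Let $X=Z_j\subseteq\dots\subseteq Z_i=Y$ be the blocks of consecutive indices between $X$ and $Y$. Let $t$ be the largest cutoff with $t\le F(X)$, so that $t>k(X)/4$.

The block $Z_{l-1}$ minimizes $F_{l-1}$ among the sets containing its hub, so $F_{l-1}(Z_l)\ge F(Z_{l-1})$. No intermediate block is a region. By induction, $F(Z_l)\ge t$ for all $j\le l<i$. Hence
$$F(Y)\ge F_{i-1}(Y)/4\ge t/4>k(X)/16.$$
The first claim follows because the values of $k$ are powers of two.

For the second claim, choose $l$ with $u(Z_{l-1})\in T$ and $u(Z_l)\notin T$. By (B.1),
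$$2x(T\cap Z_l,Z_l\setminus T)\ge F_l(T\cap Z_l)\ge\tfrac14F_{l-1}(T\cap Z_l)\ge\tfrac14F(Z_{l-1})>k(X)/16.\qquad∎$$

We next select the waiting time that will separate visits inside a non-leaf region $Y$. Call $\tau\in\{1,2,4,\dots\}$ *feasible* for $Y$ if some vector $\omega$ on $Y$ satisfies
$$0\le\omega\le\mu/\tau,\qquad\omega(Y)=k(Y),\qquad\omega(T)\le32\,d(T)\quad\text{for all }T\subseteq Y\setminus\{u(Y)\}.$$
Apply max-flow min-cut with supplies $\mu/\tau$ on $Y$, capacities $32x$, and sink $\{u(Y)\}\cup(\mathcal S\setminus Y)$. It shows that $\tau$ is feasible exactly when
$$32\,d(T)+\mu(Y\setminus T)/\tau\ge k(Y)\quad\text{for all }T\subseteq Y\setminus\{u(Y)\}.\tag{B.5}$$
Let $\tau_Y\le8n$ be the largest feasible value, and let $\omega^Y$ be a corresponding vector. If no value is feasible, put $\omega^Y=0$.

For a peripheral child $X$ of $Z$, define
$$\beta(X)=\sum_Y(5/4)^{j(Y)-j(Z)}\,\omega^Y(X),\qquad L(X)=\mathrm{dist}(u(X),u(Z)),$$
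where $Y$ ranges over $Z$ and its ancestors. Let $K(X)$ be the least integer power of two that is at least $k(X)+\beta(X)$. This will be the rate at which $X$ is served. The geometric factor in $\beta$ keeps waiting time from clumping as it passes up the tree.

**Lemma B.5 (Total cost).** *We have $\mathbb E\sum_XB(X)=O(1)$, where the sum is over all regions, and $\mathbb E\sum_X\beta(X)L(X)=O(1)$, where the sum is over peripheral regions.*

*Proof.* The leaves contribute at most $2$ to the first sum. By (B.4) and Lemma B.2(1), any other block $Y$ contributes at most $5p(Y)$ in expectation. Lemma B.3 gives the first claim.

For a state $w$, let $D_j(w)$ be the distance between the hubs of its blocks of indices $j-1$ and $j$. Let $Y$ be a region of index $i\ge1$. By the triangle inequality, the terms of the second sum that involve $\omega^Y$ total at most
$$\sum_{j=1}^i(5/4)^{i-j}\sum_{w\in Y}\omega^Y(w)D_j(w).$$

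Let $q_j(Y)$ be the sum of $q$ over the blocks of index $j$ inside $Y$. Lemma B.2(3) applies to $\omega^Y$ on each such block, since a block containing $u(Y)$ has it as its hub. By Cauchy–Schwarz and $\omega^Y(Y)\le2F(Y)$,
$$\sum_w\omega^Y(w)D_j(w)\le\sqrt{128\,F(Y)\,\ell_j\,q_j(Y)}.$$
Now use $\ell_j=2^{j-i}\ell_i$ and multiply by the probability (B.4). With $\alpha=5/(4\sqrt2)<1$, the expected contribution of the block $Y$ is at most
$$5\sqrt{128}\sum_{j\le i}\alpha^{i-j}\sqrt{p(Y)\,q_j(Y)}\ \le\ 30\sum_{j\le i}\alpha^{i-j}\big(p(Y)+q_j(Y)\big).$$
Summing over all blocks gives at most $\frac{30}{1-\alpha}\big(\sum p+\sum q\big)=O(1)$. ∎

### B.3 Trips and the Route

Fix $\xi$. A *trip* of a non-leaf region $Z$ is a closed walk from $u(Z)$, together with a list of distinct peripheral children whose hubs it visits. Its *load* is the sum of $\beta(X)/K(X)$ over the list.

**Lemma B.6 (Trips).** *One can compute in polynomial time nonnegative weights $\nu_Z$ on trips with three properties:*

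1. *The trips listing a peripheral child $X$ have total weight exactly $K(X)$.*
2. *Every trip has load at most $2$.*
3. *The weighted total length is at most $256\sum_XB(X)+6\sum_X\beta(X)L(X)$. The first sum is over all children of $Z$ and the second is over its peripheral children.*

*Proof.* Keep only the edges inside $Z$, and contract each child to its hub. Replace each remaining edge by two opposite arcs of capacity $64x_e$, each representing a shortest path between the hubs. By Lemma B.4, the maximum flow from the central child to a peripheral child $X$ is at least $2k(X)$.

Arborescence packing gives trees containing each $X$ with weight at least $2k(X)$. By (B.2), their weighted length is at most $128\sum_XB(X)$. Double the trees to obtain trips. For each peripheral $X$, also add the out-and-back trip to $u(X)$ with weight $2\beta(X)$, at cost $4\beta(X)L(X)$. Now $X$ is listed with weight at least $K(X)$. Remove it from lists until equality holds, splitting the weight of at most one trip.

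To bound the loads we use tour partitioning [11]. For each trip, lay half-open intervals of lengths $\beta(X)/K(X)\le1$ end to end, in visiting order. Draw $\zeta$ uniformly from $[0,1)$. Cut the trip after each $X$ whose interval meets $\zeta+\mathbb Z$, by going from $u(X)$ to $u(Z)$ and back.

Each piece has load at most $2$. The expected weighted cost of the cuts at $X$ is $2\beta(X)L(X)$. Regard the pieces as separate trips and average over the polynomially many outcomes of $\zeta$. ∎

Set
$$P=4/k(\mathcal S)\in(2n,16n],\qquad\delta=1/200,\qquad C=\ln(J/\delta)=O(\log\log n).$$
The *slots* of a peripheral region $X$ are the consecutive half-open intervals of length $1/K(X)$ that partition $[0,P)$. They are dyadic intervals.

We give each region $X$ a *program*. This is a finite sequence of closed walks from $u(X)$, labeled by *coordinates* in $[0,P)$ and sorted by them. All Poisson processes below are independent.

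- **Leaves.** The program of $\{v\}$ has one stay step at each point of a Poisson process of rate $\mu(v)$. It also has a walk of length zero, called a *marker*, at each multiple of $1/\max_Yk(Y)$. We call these stay steps and markers *tokens*.
- **Other regions.** The program of $Z$ contains the program of its central child, with coordinates unchanged. It also contains trips drawn from a Poisson process of triples $(\theta,z,\text{trip})$, with $\theta\in[0,P)$, $z\in[0,C]$ and intensity $d\theta\,dz\,\nu_Z$. A trip's coordinate is $\theta$.
- **Splicing.** Let $I$ be a slot of a peripheral child $X$ of $Z$. Its *caller* is the trip with the smallest $z$ among those that list $X$ and have $\theta\in I$. The walks of $X$'s program with coordinates in $I$ are inserted, in order, into the caller at $u(X)$. If there is no caller, they are discarded.

The route $R$ is the program of the root, followed by a depth-first tour of a spanning tree. By Lemmas B.5 and B.6,
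$$\mathbb E|R|\le P\mu(\mathcal S)+PC\cdot O(1)+2n=O(n\log\log n).$$
All rates are polynomial in $n$. The construction uses polynomially many flow computations on numbers of polynomial bit length, so it takes expected polynomial time.

A token *survives* if it appears in $R$. Its *$Y$-coordinate* is the coordinate of the walk containing it in the program of $Y$. We record three facts.

**(R1)** Conditional on the leaf programs, each token survives with probability at least $1-\delta$. Indeed, at each of at most $J$ levels its slot lacks a caller with probability $e^{-C}$, independently of the lower levels.

**(R2)** Surviving tokens of $Y$ appear in $R$ in the order of their $Y$-coordinates. Indeed, successive slots have callers with increasing coordinates, so splicing preserves order.

**(R3)** In passing from a peripheral region $X$ to its parent, a token's coordinate stays in the same slot of $X$. In passing from a central child, it does not change.

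### B.4 Waiting Time is Well Spread

Fix a region $Y$ for which $\tau_Y$ exists, and write $\omega=\omega^Y$. Give each stay step at $w\in Y$ the weight $\omega(w)/\mu(w)\le1/\tau_Y\le1$. Let $Z$ be $Y$ or a descendant of $Y$, and let $I\subseteq[0,P)$ be dyadic. Write $N_Z(I)$ for the total weight of the stay steps in the program of $Z$ whose $Z$-coordinates lie in $I$.

**Lemma B.7 (Second moment).** *If $|I|=1/k(Y)$, then $\mathbb E\,N_Y(I)^2\le23$.*

*Proof.* Let $\kappa_Z=(4/5)^{j(Y)-j(Z)}$. Define $A_{\{w\}}=\omega(w)$ at the leaves, and $A_Z=\sum_XA_X+4\kappa_Z\,\omega(Z)$ elsewhere, summing over the children. We prove by induction that, for all dyadic $I$,
$$\mathbb EN_Z(I)\le\omega(Z)|I|,\qquad\mathbb EN_Z(I)^2\le A_Z|I|+2\omega(Z)^2|I|^2.\tag{B.6}$$
At a leaf, this follows from the moments of a Poisson variable.

For the inductive step, call a child $X$ of $Z$ *coarse* if it is peripheral and its slots are longer than $I$. For such a child, let $I_X$ be the slot containing $I$, and let $\chi_X$ indicate that $I_X$ has a caller with coordinate in $I$. Put $U_X=N_X(I_X)\chi_X$ for coarse children and $U_X=N_X(I)$ for the others. By (R3), $N_Z(I)\le\sum_XU_X$. The children's programs are independent of one another and of the indicators $\chi_X$.

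*Single children.* For coarse $X$, put
$$m_X=\frac{\omega(X)}{K(X)}\le\kappa_Z\frac{\beta(X)}{K(X)}\le\kappa_Z.$$
We have $\mathbb EN_X(I_X)\le m_X$ and $\mathbb E\chi_X\le K(X)|I|$. The inductive hypothesis gives
$$\mathbb EU_X\le\omega(X)|I|,\qquad\mathbb EU_X^2\le\big(A_X+2\kappa_Z\omega(X)\big)|I|.$$
The other children satisfy (B.6) directly.

*Pairs of children.* If $X\ne X'$ are not both coarse, independence gives $\mathbb EU_XU_{X'}\le\omega(X)\omega(X')|I|^2$.

Suppose both are coarse, and let $\nu(X,X')$ be the weight of the trips listing both. An added trip with parameter $z$ becomes the caller of a given slot with probability at most $e^{-z}$. Apply the Mecke formula for Poisson processes, separating the cases of equal and distinct callers:
$$\begin{aligned}\mathbb E\chi_X\chi_{X'}&\le\nu(X,X')|I|\int_0^\infty e^{-z}dz+K(X)K(X')|I|^2\int_0^\infty\!\!\int_0^\infty e^{-\max(z,z')}dz\,dz'\\&=\nu(X,X')|I|+2K(X)K(X')|I|^2.\end{aligned}$$
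Thus
$$\mathbb EU_XU_{X'}\le m_Xm_{X'}\nu(X,X')|I|+2\omega(X)\omega(X')|I|^2.$$
By the load bound, the values $m_X$ on any one trip sum to at most $2\kappa_Z$. Hence
$$\sum_{X\ne X'}m_Xm_{X'}\nu(X,X')\le2\kappa_Z\sum_Xm_XK(X)\le2\kappa_Z\,\omega(Z).$$
Adding the diagonal and off-diagonal terms proves (B.6).

Regions of equal index are disjoint, so
$$A_Y\le\omega(Y)\Big(1+4\sum_{m\ge0}(4/5)^m\Big)=21\,\omega(Y).$$
Since $\omega(Y)=k(Y)$, the lemma follows. ∎

### B.5 Proof of Theorem 4.1

We condition on $\xi$ and use two elementary facts. First, a nonnegative random variable satisfies $\Pr[N\ge a]\ge(\mathbb EN-a)^2/\mathbb EN^2$ for $0\le a\le\mathbb EN$. Second, gaps of total length $\Delta$ contribute at least $\min\{1,\Delta/\tau\}$ to $f_R(v,\tau)$.

Fix $v$ and $\tau$, and write $y=y(v,\tau)$ and $f=f_R(v,\tau)$. Let $Y$ be the lowest region containing $v$ with $k(Y)\le y/2$.

**Case 1: there is no such region.** Then $y<2k(\mathcal S)<4/n$, and also $y\le\mu(\mathcal S)/\tau\le2/\tau$. The final tour visits $v$ and ensures that $|R|\ge n$. Hence $f\ge\min\{1,n/\tau\}\ge ny/4$.

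**Case 2: $Y$ is the leaf $\{v\}$.** Then $d(\{v\})\le y/2$, so $\mu(v)/\tau\ge y/2$. Let $N$ count the surviving stay steps at $v$. By (R1), $\mathbb EN\ge(1-\delta)P\mu(v)$. Since $P\mu(v)\ge1$, we also have $\mathbb EN^2\le2(P\mu(v))^2$. So with probability at least $1/9$,
$$f\ge N/\tau\ge P\mu(v)/(2\tau)\ge ny/2.$$

**Case 3: $Y$ is not a leaf.** Every region $X$ below $Y$ that contains $v$ has $k(X)>y/2\ge k(Y)$. Lemma B.4 gives $k(Y)\ge y/16$.

We first check that (B.5) holds at $\tau$. Let $T\subseteq Y\setminus\{u(Y)\}$.

- If $v\in T$, then on the path from $\{v\}$ to $Y$ some region has its hub in $T$ while its parent does not. Lemma B.4 gives $32\,d(T)\ge k(Y)$.
- If $v\notin T$, use the set $Y\setminus T$ in the definition of $y$. This gives $2k(Y)\le y\le d(Y)+d(T)+\mu(Y\setminus T)/\tau$, where $d(Y)\le k(Y)$.

So $\tau_Y$ exists, and $\tau_Y\ge\tau/2$.

Partition $[0,P)$ into $m=Pk(Y)$ dyadic intervals of length $1/k(Y)$. Let $N^*(I)\le N_Y(I)$ be the weight of the *surviving* stay steps with $Y$-coordinate in $I$. Call $I$ *good* if $N^*(I)\ge1/2$ and some surviving marker of $v$ has its $Y$-coordinate in $I$.

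Choose $I$ uniformly at random. By (R1), $\mathbb EN^*(I)\ge(1-\delta)P\omega^Y(Y)/m=1-\delta$. Lemma B.7 gives
$$\Pr[N^*(I)\ge1/2]\ge(1/2-\delta)^2/23\ge1/100.$$
The leaf $\{v\}$ has a marker in $I$. All slots on the path from $\{v\}$ to $Y$ have length at most $|I|$, so by (R3) this marker's coordinate stays in $I$ up to $Y$. It survives with probability at least $1-\delta$.

The number $G\le m$ of good intervals therefore has $\mathbb EG\ge m/200$. Consequently $G\ge m/400$ with probability at least $1/400$.

Each good interval contains at least $\tau_Y/2\ge\tau/4$ surviving stay steps. Choose a marker of $v$ in the first, third, fifth and subsequent odd-numbered good intervals. By (R2), these markers cut the cyclic route into arcs, at least $\lfloor G/2\rfloor$ of which contain all the stay steps of a good interval. If $G=1$, the whole route is such an arc. Each such arc contributes at least $1/4$ to $f$, so $f\ge G/12$.

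With probability at least $1/400$, we conclude that
$$f\ge Pk(Y)/4800\ge ny/38400.$$
The theorem holds with $c=1/38400$. ∎

### B.6 Proof of Theorem 5.1

**Upper bound.** Consider the first $N$ steps of any trajectory. Let $x$ and $\mu$ be its edge and state frequencies, and put
$$h(v)=\frac1N\sum_{t<N}\mathbb 1(s_t=v)\,b_t(v).$$
The average reward is $\sum_v\bar r(v)h(v)$, and the stock removed from $v$ is $N(1-\lambda_v)h(v)$.

Fix $T\ni v$. An uninterrupted stay of $m$ steps inside $T$ removes at most $1+(1-\rho_v)m$ stock from $v$. There are at most $1+Nd(T)$ such stays. So the constraints of (5.1) hold up to an error of $1/N$. Taking limit points gives $g^*\le\hat g$.

**Gain of a route.** Assume that $\hat g>0$. Let $(x,\mu,h)$ be optimal for (5.1), and sample $R$ by Theorem 4.1. Call $v$ *rich* if $\bar r(v)\ge\hat g/2$ and $h(v)>0$. Since $h(\mathcal S)\le1$,
$$W:=\sum_{v\text{ rich}}\bar r(v)h(v)\ge\hat g/2.$$

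Each lingering step earns at least $\eta$, so an agent that lingers forever has gain at least $\eta$. This necessarily happens if a rich state has $\lambda_v=1$. We may therefore assume that all rich states have $\lambda_v<1$ and that the agent completes infinitely many laps. The constraint with $T=\mathcal S$ then shows that rich states have $\rho_v<1$.

Suppose the agent advances along $R$ from a rich state $v$ at time $t$. Then
$$\lambda_vb_t(v)\le b_{t+1}(v)<\eta/\bar r(v)\le1/2.$$
If the next gap of $v$ in $R$ is $\Delta$, at least $\Delta$ steps pass before the next scheduled visit. During that time the stock regrows by at least
$$\tfrac12\big(1-\rho_v^\Delta\big)\ge\tfrac14\min\{1,\Delta/\tau_v\}.$$
The stock starts full, so the total removed is always at least the total regrown. Each unit removed from $v$ pays $\bar r(v)/(1-\lambda_v)$. After $m$ complete laps, the total reward is therefore at least $(m-1)\Gamma$, where
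$$\Gamma=\frac14\sum_{v\text{ rich}}\frac{\bar r(v)\,f_R(v,\tau_v)}{1-\lambda_v}.$$
During the next lap, the elapsed time is at most $(m+1)|R|$ plus the number of lingering steps. That number is at most the total reward divided by $\eta$. Hence the gain is at least
$$\big(|R|/\Gamma+1/\eta\big)^{-1}\ge\tfrac12\min\{\Gamma/|R|,\ \eta\}.$$

**Choosing the route.** The constraints give $y(v,\tau_v)\ge(1-\lambda_v)h(v)$. Let $W'$ be the sum of $\bar r(v)h(v)$ over the rich states with $f_R(v,\tau_v)\ge cn\,y(v,\tau_v)$. Then $0\le W'\le W$ and $\mathbb EW'\ge cW$. So $W'\ge cW/2$ with probability at least $c/2$, and in that event
$$\Gamma\ge cnW'/4\ge c^2n\hat g/16.$$
By Markov's inequality, $|R|\le4\,\mathbb E|R|/c$ except with probability $c/4$. Thus, with probability at least $c/4$,
$$\Gamma/|R|\ge\frac{\hat g}{C_0\log\log n}$$
for a sufficiently large absolute constant $C_0\ge4$.

The ratio $\Gamma/|R|$ is computable. We take the best of $O(\log(1/\epsilon))$ independent samples, abandoning any run that exceeds a large constant multiple of the expected time bound. Setting $\eta=\hat g/4$ gives the lower bound on $g^*$. ∎

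### B.7 Proofs of the Corollaries

*Corollary 5.1.* On the nonnegative integers,
$$H_v(\Delta)=\sum_{\tau\ge1}w_{v,\tau}\min\{1,\Delta/\tau\},\qquad w_{v,\tau}=\tau\big(2H_v(\tau)-H_v(\tau-1)-H_v(\tau+1)\big)\ge0.$$
Only polynomially many coefficients are nonzero. Maximize $\sum w_{v,\tau}\,y(v,\tau)$ subject to $x(E)\le1$ and $\mu(\mathcal S)\le1$. This is again a cut linear program.

The counting argument after Definition 4.1, applied to long initial segments of a trajectory, shows that its value bounds every gain. Repeating a route $R$ earns exactly $\sum w_{v,\tau}f_R(v,\tau)/|R|$. The selection argument of Section B.6 now applies, with the pairs $(v,\tau)$ in place of the rich states. ∎

*Corollary 5.2.* Join two states by an edge if a transition between them is possible. The upper bound in Theorem 5.1 holds for every trajectory in this graph.

Execute each move of $R$ with a policy that minimizes the expected hitting time of the next state. Unscheduled visits only lower stocks, which increases regrowth, so the reward bound $(m-1)\Gamma$ still holds. The non-lingering times of successive laps are independent and identically distributed, with mean at most $L|R|$. By the strong law of large numbers, the gain is almost surely at least $(L|R|/\Gamma+1/\eta)^{-1}$. Take $\eta=\hat g/4$. ∎

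## C Additional Related Work

The case $\lambda=0$ corresponds to the robot routing problem of Dimitrova et al. [6], whose approximation scheme uses an exponentially large augmented state space. Without travel, Immorlica and Kleinberg [13] give an approximation scheme for concave recharging payoffs. Their frequency relaxation is the non-spatial ancestor of (5.1). Guha, Munagala and Shi [14] allow switching costs that split into a closing cost and a setup cost, which does not capture distances in a general graph.

Orienteering [15] treats one-time rewards within a single budget. General methods for submodular planning [17, 18] cover broader finite-horizon objectives, with logarithmic or larger ratios. In weighted patrolling [16] and inventory routing [12], every site must be served often enough. A forager may instead neglect a whole region for long periods, which is why the construction above must spread waiting time as well as visits.

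Our use of oversampling, so that a union bound covers logarithmically many levels, follows Bosman and Olver [12]. Arborescence packing [7, 8], nested minimum cuts [9, 10] and tour partitioning [11] are also established tools. The new ingredients are the random hierarchy of constant total cost (Lemmas B.2–B.5) and the control of waiting time across its levels (Lemma B.7).
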